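# What Averaged Fréchet Distances Reveal About the Clients in Distributed Ranking of Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When reference data are spread over clients, a server can rank generative models by averaging the clients' scores. For kernel distances, this ranking depends only on the pooled data, so it says nothing about how the data are split. We ask what the averaged Fréchet distance (FD-avg) says about the split, and give an exact answer. The FD-avg ranking determines, and is determined by, the pooled mean and the size-weighted distributions of the shapes of the clients' $2\times2$ partial covariance matrices. In a finite network it exposes every client's covariance up to scale. For general client populations it determines the distribution of covariance shapes in embedding dimension $d=2$, but not for any $d\ge3$. We also settle the finite-precision question for each fixed $d$. At precision $\varepsilon$, FD-avg carries $\Theta(\log^{2d-1}(1/\varepsilon))$ bits about a well-conditioned network, even when the pooled distribution is known. Moreover, $\Theta(\log^{2d-2}(1/\varepsilon))$ reweighted clients are sufficient, and in the worst case necessary, to reproduce it on all bounded models. These exponents are linear in $d$, although a covariance matrix has $d(d+1)/2$ parameters.

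## 1 Introduction

Generative models are commonly compared through a distance between their outputs and a reference dataset in a fixed embedding space. The two standard choices are the Fréchet distance (FD) (Heusel et al., 2017) and the kernel distance (KD) (Bińkowski et al., 2018). In federated applications, the reference data belong to clients who do not wish to share them. Each client can then score a model locally, and secure aggregation (Bonawitz et al., 2017) lets the server see only the average.

Wang et al. (2023) studied whether such averages rank models correctly. They proved that the averaged kernel distance, KD-avg, differs from the centralized score by a constant, and showed that FD-avg can disagree with the centralized FD. Their KD identity also has a privacy consequence: all splits of the same pooled data produce the same ranking.

The FD-avg ranking does depend on the split, so it carries information about who holds which data. In this work, we ask exactly what that information is, and how much of it survives at finite precision.

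There are two natural guesses. One is that the ranking depends only on the clients' Wasserstein barycenter, as Theorem 2(2) of Wang et al. would imply. The other is that a score as nonlinear as FD determines the whole distribution of client covariances, up to their scales. We show that both are false in general. The answer lies between them: FD-avg sees two features at a time, after any other features have been regressed out. Our contributions are as follows:

- We characterize the client populations that induce the same FD-avg ranking (Theorem 1).
- We show that covariance shapes are not identifiable in general when $d\ge3$, but are identifiable in finite networks (Propositions 1 and 2).
- We determine, up to constant factors in fixed dimension, the number of bits that FD-avg carries at a given precision and the number of clients needed to reproduce it (Theorem 2).

## 2 Related Work

The closest work is Wang et al. (2023), from which we take the setting and the aggregate scores. The covariance term of FD is the squared Bures–Wasserstein distance (Bhatia et al., 2019), and the minimizer of FD-avg is the Wasserstein barycenter of the fitted Gaussians (Agueh & Carlier, 2011). We study the whole function being minimized. Recovery of individual contributions from aggregates has been demonstrated for federated training (Lam et al., 2021) by exploiting varying client participation. Here every client takes part in every query.

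Another line of work asks when average distances determine a measure. They do in spaces of strong negative type, including real hyperbolic space (Lyons, 2013; 2014). The cosine transform is injective on projective space but has a kernel on higher Grassmannians (Alesker & Bernstein, 2004). Our distinction between $d=2$ and $d\ge3$ is analogous, but we are not aware of an earlier description of the kernel for the Bures–Wasserstein distance. Our proof uses classical harmonic analysis on positive definite matrices (Faraut & Korányi, 1994), including the known expansion of power sums in zonal polynomials. The query count in Proposition 2 follows the dimension argument of Sontag (2002) and Amir et al. (2023).

Regarding approximation, Izzo et al. (2021) construct sampling coresets for Wasserstein barycenters of discrete measures. For a score that is analytic in the covariance shape, the general estimates of Kolmogorov & Tikhomirov (1959) give $O(\log^{d(d+1)/2}(1/\varepsilon))$ bits. Altschuler & Parrilo (2023) lower exponents of this kind when the data lie on a variety. Our covariances fill an open set, and the reduction to the sharp exponent $2d-1$ comes from the score itself.

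## 3 Preliminaries

Throughout, the embedding dimension is $d\ge2$, and $D=d(d+1)/2$. For positive semidefinite (PSD) matrices $C,\Sigma$, let
$$F(C,\Sigma)=\operatorname{Tr}\,(C^{1/2}\Sigma C^{1/2})^{1/2}.$$
The FD between a client with mean and covariance $(\mu,\Sigma)$ and a model $G=(\mu_G,C_G)$ is
$$\|\mu-\mu_G\|^2+\operatorname{Tr}\Sigma+\operatorname{Tr}C_G-2F(C_G,\Sigma).$$
We identify a model with its moments and allow every PSD $C_G$. With $\|\cdot\|_*$ the nuclear norm and $A$ any rectangular matrix,
$$F(AA^\top,\Sigma)=\|\Sigma^{1/2}A\|_*=\operatorname{Tr}(A^\top\Sigma A)^{1/2},\qquad F(ABA^\top,\Sigma)=F(B,A^\top\Sigma A).\tag{1}$$
Since $\int_0^\infty\log(1+ta)\,t^{-3/2}dt=2\pi\sqrt a$, we also have
$$F(C,\Sigma)=\frac1{2\pi}\int_0^\infty\log\det(I+tC\Sigma)\,t^{-3/2}\,dt.\tag{2}$$

A *population* is a compactly supported probability measure $\nu$ on pairs $(\mu,\Sigma)$. It is *nondegenerate* if every $\Sigma$ in its support is positive definite. A *network* is a finitely supported population $\sum_{i=1}^k\lambda_i\delta_{(\mu_i,\Sigma_i)}$. Averaging the clients' scores gives
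$$\mathrm{FD}_{\rm avg}(\nu;G)=\|\mu_G-\hat\mu\|^2+\operatorname{Tr}C_G+\operatorname{Tr}\hat C-2\Phi_\nu(C_G),\qquad \Phi_\nu(C)=\mathbb E_\nu F(C,\Sigma),\tag{3}$$
where $\hat\mu$ and $\hat C$ are the mean and covariance of the pooled data. The centralized score FD-all is the FD between $(\hat\mu,\hat C)$ and $G$. The *FD-avg ranking* is the weak order that (3) induces on all models.

## 4 The Information in Averaged Fréchet Distances

Because $\lambda F(C,\Sigma)=F(C,\lambda^2\Sigma)$, the ranking cannot separate a client's weight from the scale of its covariance. This motivates the first of two definitions.

1. **Shape law.** Let $S$ be a PSD matrix computed from a client. Its *shape law* is the finite measure on trace-one matrices given by
$$E\mapsto\mathbb E_\nu\bigl[\sqrt{\operatorname{Tr}S}\;\mathbf 1\{S\ne0,\ S/\operatorname{Tr}S\in E\}\bigr].$$
Knowing it is equivalent to knowing $\mathbb E_\nu g(S)$ for all continuous $g$ that are homogeneous of degree $1/2$.

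2. **Partial covariance.** Let $U\in\mathbb R^{d\times2}$ and $V\in\mathbb R^{d\times j}$, where $0\le j\le d-2$ and $[V\ U]$ has full column rank. The covariance of the two features $U^\top X$ after linear regression on $V^\top X$ is
$$\Sigma_{U|V}=U^\top\Sigma U-U^\top\Sigma V(V^\top\Sigma V)^{-1}V^\top\Sigma U.$$
For $j=0$, this means $U^\top\Sigma U$.

### 4.1 Exact Scores

Our first theorem identifies the information in the ranking. All proofs are in the Appendix.

**Theorem 1.** *Two nondegenerate populations induce the same FD-avg ranking if and only if they have the same pooled mean and, for all $U,V$ as above, the $2\times2$ matrix $\Sigma_{U|V}$ has the same shape law under both. In that case their FD-avg scores differ by a constant, the difference of their values of $\operatorname{Tr}\hat C$.*

For example, the server can learn the size-weighted histogram, across clients, of the partial correlation of any two features given any others. For $d=2$, the theorem says that the ranking determines the shape law of $\Sigma$ itself. This fails in every higher dimension.

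**Proposition 1.** *For every $d\ge3$, there are two mutually singular nondegenerate populations that have different shape laws of $\Sigma$, yet agree on the FD-avg and FD-all scores of every model.*

These populations have a continuum of clients. The next proposition shows that finite networks admit no such example.

**Proposition 2.** *Allow singular client covariances.*

1. *Two networks induce the same FD-avg ranking if and only if they have the same pooled mean and the same shape law of $\Sigma$.*
2. *Fix a network with at most $k$ clients. Draw $kD+2$ zero-mean models independently, with covariances from any density on the positive definite matrices. Almost surely, their FD-avg scores determine the shape law of $\Sigma$ among all networks with at most $k$ clients.*

If the covariances are nonzero and pairwise non-proportional, the shape law is equivalent to the unordered list $\{\lambda_i^2\Sigma_i\}$. Exact averaged scores therefore expose each client's principal axes and the span of its centered samples, without the client labels.

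**Remark 1.** Theorem 2(2) of Wang et al. (2023) states that FD-avg equals the FD to the clients' barycenter plus a constant. If so, the network has the same ranking as a single client, and Proposition 2 forces all client covariances to be proportional. Conversely, the identity holds in that case by homogeneity. It is thus valid for all models exactly when the covariances are proportional. Their conclusion that the barycenter minimizes FD-avg is unaffected.

### 4.2 Scores of Finite Precision

Fix $\kappa>1$. Let $\mathcal N$ be the class of networks, of any size, whose clients satisfy $\|\mu_i\|\le\kappa$ and $\kappa^{-1}I\preceq\Sigma_i\preceq\kappa I$. Define
$$\operatorname{dist}(\nu,\nu')=\sup_{\|\mu_G\|\le\kappa,\ 0\preceq C_G\preceq\kappa I}\bigl|\mathrm{FD}_{\rm avg}(\nu;G)-\mathrm{FD}_{\rm avg}(\nu';G)\bigr|.$$

Let $M(\varepsilon)$ be the largest number of networks in $\mathcal N$ at pairwise distance greater than $\varepsilon$. Then $\log_2M(\varepsilon)$ counts the bits that a server can be sure to extract from unlimited queries, each answered with adversarial error at most $\varepsilon/2$. Let $K(\varepsilon)$ be the least $k$ such that every network in $\mathcal N$ is within $\varepsilon$ of a network in $\mathcal N$ with at most $k$ clients.

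**Theorem 2.** *For fixed $d\ge2$ and $\kappa>1$, as $\varepsilon\to0$,*
$$\log M(\varepsilon)=\Theta\bigl(\log^{2d-1}(1/\varepsilon)\bigr),\qquad K(\varepsilon)=\Theta\bigl(\log^{2d-2}(1/\varepsilon)\bigr).$$
*Moreover:*

1. *The upper bound on $K$ is attained by reweighting a subset of the network's own clients.*
2. *Let $P$ have mean zero and covariance $I$, and suppose that no nonzero polynomial of degree at most two vanishes $P$-almost surely. Both lower bounds hold already for networks whose pooled distribution is exactly $P$, with constants that also depend on $P$.*

The networks in part 2 share their FD-all scores, and their KD-avg ranking for every kernel. All the bits counted there concern only the split of the data. The exponent $2d-1$ equals the general analytic exponent $D$ when $d=2$ and is smaller when $d\ge3$, in agreement with Proposition 1.

## 5 Numerical Example

The following example can be checked by hand. All means are zero, and both networks have two clients of equal weight. Network A has covariances $\operatorname{diag}(9,1)$ and $\operatorname{diag}(1,9)$, and network B is its rotation by $45^\circ$. Both have pooled covariance $5I$ and barycenter $4I$, and each client is at FD $2$ from the barycenter. Model $G_i$ has covariance $u_iu_i^\top$, where $u_1=(1,0)^\top$ and $u_2=(1,1)^\top/\sqrt2$.

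| Score | $G_1$ | $G_2$ |
|---|---|---|
| FD-all, either network | $11-2\sqrt5$ | $11-2\sqrt5$ |
| FD to the barycenter, plus $2$ | $7$ | $7$ |
| FD-avg, network A | $7$ | $11-2\sqrt5\approx6.53$ |
| FD-avg, network B | $11-2\sqrt5\approx6.53$ | $7$ |

One FD-avg comparison distinguishes the networks, although their pooled moments and barycenters agree. The table also shows that the identity discussed in Remark 1 fails even for commuting client covariances.

## 6 Conclusion

We determined what the averaged Fréchet distance reveals about a client population. Its ranking is equivalent to the pooled mean together with the shape laws of all $2\times2$ partial covariances. At precision $\varepsilon$, its scores carry $\Theta(\log^{2d-1}(1/\varepsilon))$ bits. These results are information-theoretic, and the constants in Theorem 2 depend on $d$. They do not provide an efficient attack at the dimensions of standard image embeddings. Efficient recovery and the regime in which $d$ grows with $1/\varepsilon$ are directions for future work.

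## Appendix A: Proofs

### A.1 Two Lemmas

**Lemma 1.** *Populations $\nu,\nu'$ induce the same ranking if and only if $\hat\mu=\hat\mu'$ and $\Phi_\nu=\Phi_{\nu'}$.*

*Proof.* Sufficiency follows from (3). Conversely, the best model with covariance $0$ has mean $\hat\mu$, so $\hat\mu=\hat\mu'$. Put $h(C)=\operatorname{Tr}C-2\Phi_\nu(C)$, and define $h'$ likewise. For a unit vector $u$ and large $t$, the models $(\hat\mu+\sqrt t\,u,\,C)$ and $(\hat\mu+\sqrt{t+h(C)}\,u,\,0)$ tie under $\nu$. They therefore tie under $\nu'$, which gives $h'(C)=h(C)$. ∎

For a nonzero PSD $2\times2$ matrix $S$ and a complex number $|z|\le1$, put
$$\tau=\operatorname{Tr}S^{1/2},\qquad w=\frac{S_{11}-S_{22}+2iS_{12}}{\tau^2},\qquad R_z=\begin{pmatrix}1+\operatorname{Re}z&\operatorname{Im}z\\ \operatorname{Im}z&1-\operatorname{Re}z\end{pmatrix}.$$
The matrices $R_z$ are exactly the PSD matrices of trace two, and squaring shows that $S^{1/2}=\frac\tau2R_w$. Thus $w$ identifies shapes with points of the closed unit disk.

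**Lemma 2.** *With $b_m=\binom{1/2}{m}$,*
$$F(R_z^2,S)=\tau\,|1+z\bar w|=\tau\sum_{m,n\ge0}b_mb_n\,z^m\bar z^n\,\bar w^mw^n.\tag{4}$$
*Consequently, for a bounded random PSD $2\times2$ matrix $S$, the function $z\mapsto\mathbb EF(R_z^2,S)$ determines the shape law of $S$.*

*Proof.* A $2\times2$ matrix $A$ satisfies $\|A\|_*^2=\|A\|_F^2+2|\det A|$. For $A=R_wR_z$, this equals
$$2(1+|w|^2)(1+|z|^2)+8\operatorname{Re}(z\bar w)+2(1-|w|^2)(1-|z|^2)=4|1+z\bar w|^2.$$
Expanding $(1+z\bar w)^{1/2}(1+\bar zw)^{1/2}$ gives (4). The $b_m$ are nonzero and absolutely summable. Hence the function determines all moments $\mathbb E[\tau\bar w^mw^n]$, where $S=0$ contributes zero. By Stone–Weierstrass, it determines $\mathbb E[\tau\gamma(w)]$ for every continuous $\gamma$. Every continuous $1/2$-homogeneous function of $S$ has the form $\tau\gamma(w)$. ∎

### A.2 Proof of Theorem 1

By Lemma 1 and (3), it suffices to prove that $\Phi_\nu=\Phi_{\nu'}$ if and only if the shape laws of all partial covariances agree.

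**Necessity.** Put $W=V^\top\Sigma V$, $Q=V^\top\Sigma U$ and $S=\Sigma_{U|V}$. The matrix
$$\begin{pmatrix}tW^{1/2}&W^{-1/2}Q\\0&S^{1/2}\end{pmatrix}$$
has the same Gram matrix as $\Sigma^{1/2}[tV\ \ U]$. By (1), its nuclear norm is $F(t^2VV^\top+UU^\top,\Sigma)$. This norm is at least the trace, $t\operatorname{Tr}W^{1/2}+\operatorname{Tr}S^{1/2}$. Splitting into block rows, it is at most
$$\operatorname{Tr}\bigl(t^2W+W^{-1/2}QQ^\top W^{-1/2}\bigr)^{1/2}+\operatorname{Tr}S^{1/2}=t\operatorname{Tr}W^{1/2}+\operatorname{Tr}S^{1/2}+O(1/t),$$
uniformly on the support of $\nu$. Therefore
$$\mathbb E_\nu\operatorname{Tr}S^{1/2}=\lim_{t\to\infty}\bigl[\Phi_\nu(t^2VV^\top+UU^\top)-t\,\Phi_\nu(VV^\top)\bigr].$$
Replacing $U$ by $UR_z$ replaces $S$ by $R_zSR_z$. So $\Phi_\nu$ determines $\mathbb E_\nu F(R_z^2,S)$, and Lemma 2 applies.

**Sufficiency.** We first state the classical results that we use. For $\Sigma\succ0$, let $s_i(\Sigma)$ be the ratio of its $i$-th and $(i-1)$-th leading principal minors. For $m\in\mathbb C^d$, define
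$$\Delta_m=\prod_{i=1}^ds_i^{m_i},\qquad \varphi_m(\Sigma)=\int_{SO(d)}\Delta_m(O^\top\Sigma O)\,dO,\qquad x_i=m_i-\frac{i-1}2.$$
Let $\mathcal H$ be the affine hyperplane of those $x$ with $\sum_i m_i=1/2$. Let $\mathcal X=\{\Sigma\succ0:\det\Sigma=1\}=SL_d(\mathbb R)/SO(d)$. As $x$ ranges over $\mathcal H$, the $\varphi_m$ restrict to the spherical functions of $\mathcal X$. An entire function has *Paley–Wiener growth* if it is bounded by $A(1+\|x\|)^Ae^{A\|\operatorname{Re}x\|}$ for some $A$.

- **(F1)** The function $\varphi_m$ is symmetric in $x_1,\dots,x_d$. For every symmetric polynomial $q$, there is a differential operator $L_q$, invariant under all congruences, with $L_q\varphi_m=q(x)\varphi_m$ for all $m$ (Faraut & Korányi, 1994, Ch. XIV).
- **(F2)** For $0\prec\Sigma\prec I$, we have $\det(I-\Sigma)^{-a}=\sum_mc_m(a)_m\varphi_m(\Sigma)$. The sum is over integers $m_1\ge\dots\ge m_d\ge0$, the $c_m$ do not depend on $a$, and $(a)_m=\prod_i\prod_{r=0}^{m_i-1}\bigl(a-\frac{i-1}2+r\bigr)$ (ibid., Ch. XII).
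- **(F3)** The map $T\mapsto\hat T(x)=\langle T,\varphi_m\rangle$ is a bijection from compactly supported $SO(d)$-invariant distributions on $\mathcal X$ onto symmetric entire functions on $\mathcal H$ of Paley–Wiener growth (Eguchi et al., 1973).
- **(F4)** If a function of Paley–Wiener growth is a finite sum $\sum q_ih_i$ with polynomials $q_i$ and entire $h_i$, then the $h_i$ can be chosen to have Paley–Wiener growth. This is the Ehrenpreis–Malgrange division theorem (Hörmander, 1990, Theorem 7.6.11).

*Step 1: coordinates.* For $l=0,\dots,d-1$, define the symmetric polynomials
$$y_l(x)=\frac{2\prod_{i=1}^d(x_i+l/2)}{\prod_{l'\ne l}\bigl((l-l')/2\bigr)},$$
where $l'$ also ranges over $0,\dots,d-1$. A monic polynomial of degree $d$ is determined by its values at $d$ points, and these values are arbitrary. So $y$ is an invertible affine function of the elementary symmetric polynomials of $x$.

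The polynomial $\prod_i(t+x_i)-\prod_l(t-l/2)$ has degree at most $d-1$, and its coefficient of $t^{d-1}$ is $\sum m_i$. Lagrange interpolation at the points $l/2$ gives $\sum_ly_l=2\sum_im_i$. Hence the symmetric entire functions on $\mathcal H$ are exactly the entire functions of $y$ on the hyperplane $\sum y_l=1$.

*Step 2: differential equations.* Let $f(\Sigma)=\operatorname{Tr}\Sigma^{1/2}$. We claim that
$$L_{y_ly_{l'}}f=0\qquad\text{whenever }|l-l'|\ge2.\tag{5}$$
This is vacuous for $d=2$, so let $d\ge3$. If $m_3\ge2$, then $(a)_m$ has a double zero at $a=0$, from the factors $(i,r)=(1,0)$ and $(3,1)$. Differentiate the degree-$n$ part of (F2) at $a=0$. This expresses $\operatorname{Tr}\Sigma^n$ as a combination of the $\varphi_m$ with
$$m=(m_1,m_2,\underbrace{1,\dots,1}_{j},0,\dots,0),\qquad 0\le j\le d-2.$$
The constant $\varphi_0$ also has this form. For such $m$, the numbers $x_3,\dots,x_d$ are exactly the numbers $-l/2$ with $l\notin\{j,j+1\}$. Thus only $y_j$ and $y_{j+1}$ can be nonzero, and the operators in (5) annihilate $\operatorname{Tr}\Sigma^n$ for every $n\ge0$.

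Near any $\Sigma\succ0$ and for large $c$, the series $f=\sqrt c\sum_nb_n\operatorname{Tr}(\Sigma/c-I)^n$ converges together with all its derivatives. This proves (5).

*Step 3: the hypothesis.* Assume that the shape laws agree, and fix $C\succ0$. Let $\sigma$ be the difference of the laws of $C^{1/2}\Sigma C^{1/2}$ under $\nu$ and $\nu'$. We must show that $\int f\,d\sigma=0$. Since $(A^\top\Sigma A)_{U|V}=\Sigma_{AU|AV}$, the measure $\sigma$ annihilates every continuous $1/2$-homogeneous function of a partial covariance. By nondegeneracy, continuity on positive definite matrices is enough.

Define an invariant, compactly supported distribution on $\mathcal X$ by
$$\langle T,h\rangle=\iint(\det\Sigma)^{1/(2d)}\,h\bigl(O^\top\Sigma O/(\det\Sigma)^{1/d}\bigr)\,dO\,d\sigma(\Sigma).$$
If $h$ is $SO(d)$-invariant and $1/2$-homogeneous on the positive definite cone, then $\langle T,h|_{\mathcal X}\rangle=\int h\,d\sigma$. Write $\hat T(x)=\Psi(y)$.

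Suppose that $y$ is supported on $\{j,j+1\}$. Then every $-l/2$ with $l\notin\{j,j+1\}$ occurs among the $x_i$. After permuting $x$, we have $m_i=0$ for $i\notin\{j+1,j+2\}$. Let $V$ consist of the first $j$ columns of $O$, let $U$ consist of the next two, and put $S=\Sigma_{U|V}$. Then
$$\Delta_m(O^\top\Sigma O)=S_{11}^{\,m_{j+1}}\,(\det S/S_{11})^{m_{j+2}},$$
which is a $1/2$-homogeneous function of $S$. Hence $\Psi(y)=0$ whenever $y$ is supported on two consecutive indices.

*Step 4: division.* Let $\mathcal I$ be the ideal generated by the products $y_ly_{l'}$ with $|l-l'|\ge2$, in the ring of entire functions on $\{\sum y_l=1\}$. Fix $l$ and use $(y_{l'})_{l'\ne l}$ as coordinates. By Step 3, $\Psi$ vanishes on the $y_{l-1}$-axis and on the $y_{l+1}$-axis, whichever of these exist. Every monomial in its globally convergent Taylor series is therefore divisible by $y_{l-1}y_{l+1}$ or by some $y_{l'}$ with $|l'-l|\ge2$. So $y_l\Psi\in\mathcal I$, and summing over $l$ gives $\Psi\in\mathcal I$.

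By (F4), $\hat T=\sum_{l'\ge l+2}y_ly_{l'}h_{ll'}$, where the $h_{ll'}$ have Paley–Wiener growth in $x$. Averaging over permutations makes them symmetric. By (F3), $h_{ll'}=\hat T_{ll'}$ for invariant, compactly supported distributions $T_{ll'}$.

Each $L_q$ commutes with dilations, so it acts on $C^\infty(\mathcal X)$ through $1/2$-homogeneous extension. The invariant distribution $h\mapsto\sum\langle T_{ll'},L_{y_ly_{l'}}h\rangle$ has the same transform as $T$, and so it equals $T$. Now (5) gives $\langle T,f\rangle=0$. Thus $\Phi_\nu(C)=\Phi_{\nu'}(C)$ for $C\succ0$, and by continuity for all PSD $C$. ∎

### A.3 Proof of Proposition 1

Consider the constant-coefficient operator
$$\square=\det\Bigl(\tfrac{1+\delta_{ab}}2\,\partial/\partial\Sigma_{ab}\Bigr)_{a,b\le3}.$$
For positive definite $3\times3$ matrices $X$, Cayley's identity (Faraut & Korányi, 1994, Ch. VII) reads
$$\square(\det X)^s=s\bigl(s+\tfrac12\bigr)(s+1)(\det X)^{s-1}.$$
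It gives $\square\log\det X=\frac12(\det X)^{-1}$, and hence $\square^2\log\det X=0$.

Let $C\succ0$, and let $\Sigma_{[3]}$ be the leading $3\times3$ block of $\Sigma$. Hold the other entries fixed. Taking a Schur complement in $\Sigma+(tC)^{-1}$ shows that $\det(I+tC\Sigma)$ is a constant times the determinant of a translate of $\Sigma_{[3]}$. So $\square^2\log\det(I+tC\Sigma)=0$.

Take a nonzero smooth $\psi\ge0$ with compact support in the positive definite cone, and put $d\sigma=\square^2\psi\,d\Sigma$. By (2), Fubini's theorem and integration by parts, $\sigma$ annihilates $F(C,\cdot)$ for $C\succ0$, and hence for all PSD $C$. It also annihilates constants and linear functions.

On the other hand, $\square^2(\det\Sigma_{[3]})^{1/6}$ is a nonzero multiple of $(\det\Sigma_{[3]})^{-11/6}$. So $\sigma$ does not annihilate the $1/2$-homogeneous function $(\det\Sigma_{[3]})^{1/6}$. The positive and negative parts of $\sigma$ have equal mass. After normalization, and with all client means zero, they are the required populations. ∎

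### A.4 Proof of Proposition 2

1. Sufficiency holds because $F(C,\cdot)$ is continuous and $1/2$-homogeneous. For necessity, Lemma 1, (1) and Lemma 2 show that $U^\top\Sigma U$ has the same shape law in both networks, for every $U\in\mathbb R^{d\times2}$.

   Let $\Theta\ne\Theta'$ be PSD matrices of trace one. If $U^\top\Theta U$ and $U^\top\Theta'U$ were linearly dependent for all $U$, then
   $$(u^\top\Theta u)(v^\top\Theta'v)=(v^\top\Theta v)(u^\top\Theta'u)\qquad\text{for all }u,v.$$
   Summing over $v$ in an orthonormal basis would give $\Theta=\Theta'$. So dependence is a proper algebraic condition on $U$.

   A generic $U$ therefore sends the finitely many shapes in the two networks to nonzero, pairwise non-proportional matrices. The atom at $\Theta$ becomes a separate atom, with its mass multiplied by $(\operatorname{Tr}U^\top\Theta U)^{1/2}>0$. Hence the original atoms agree.

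2. At a model $(0,C)$, the score minus $\operatorname{Tr}C$ is
   $$g_\eta(C)=c-2\sum_{i=1}^kF(C,B_i),\qquad B_i=\lambda_i^2\Sigma_i.$$
   The parameter $\eta=(c,B_1,\dots,B_k)$ ranges over a semialgebraic set of dimension $kD+1$. The function is semialgebraic in $(\eta,C)$. It is analytic in $C\succ0$, because $F(C,AA^\top)=\operatorname{Tr}(A^\top CA)^{1/2}$ and $A$ can be taken to have full column rank.

   Let $\eta_0$ be the true parameter and $n=kD+2$. Consider the semialgebraic set of tuples $(\eta,C_1,\dots,C_n)$ such that $g_\eta\not\equiv g_{\eta_0}$ but the two functions agree at every $C_j\succ0$. For each $\eta$, analyticity confines each $C_j$ to a set of dimension at most $D-1$. The set thus has dimension at most $kD+1+n(D-1)<nD$, and its projection to $(C_1,\dots,C_n)$ is null.

   Almost surely, then, the scores determine the function $g_\eta$. Letting $C\to0$ determines $c$, and so $\Phi_\nu$. The argument of part 1 now determines the shape law. ∎

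### A.5 Proof of Theorem 2

On the admissible clients and models, FD is bounded and uniformly Lipschitz in the client's moments. Rounding moments and weights covers the networks with at most $k$ clients by $\exp(O(k\log(k/\varepsilon)))$ sets of diameter at most $\varepsilon$. Hence
$$\log M(3\varepsilon)=O\bigl(K(\varepsilon)\log(K(\varepsilon)/\varepsilon)\bigr).\tag{6}$$
The same holds if $M$ and $K$ refer to a subclass of $\mathcal N$, with the approximating networks still ranging over $\mathcal N$. It therefore suffices to prove the upper bound on $K$, and the lower bound on $M$ for splits of $P$. We may take $P$ to be standard Gaussian for the main statement.

**Upper bound on $K$.** Partition $\{\kappa^{-1}I\preceq\Sigma\preceq\kappa I\}$ into finitely many pieces, each contained in a set
$$\bigl\{\Sigma_0^{1/2}(I+Y)\Sigma_0^{1/2}:\|Y\|_{\rm op}\le\tfrac12\bigr\}$$
with $\Sigma_0$ admissible. By (1), on each piece it suffices to approximate $f(Y)=F(C,I+Y)$ for $0\preceq C\preceq\kappa^2I$. Put $B_t=tC(I+tC)^{-1}$, so that $\|B_t\|_{\rm op}\le\min(1,\kappa^2t)$. By (2), $f=\sum_{n\ge0}f_n$, where $f_0=f(0)$ and, for $n\ge1$,
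$$f_n(Y)=\frac{(-1)^{n-1}}{2\pi n}\int_0^\infty\operatorname{Tr}\bigl[(B_tY)^n\bigr]\,t^{-3/2}dt,\qquad |f_n(Y)|\le d\kappa\|Y\|_{\rm op}^n.$$
Truncation at degree $N$ has error at most $d\kappa2^{-N}$. We show that the truncations lie in a space of dimension $O(N^{2d-2})$ that does not depend on $C$.

For PSD $B$, write $\det(I-sBY)=\sum_r(-1)^re_rs^r$ and $\det(I-sBY)^{-1}=\sum_nh_ns^n$. For $N\ge d$, logarithmic differentiation gives
$$\operatorname{Tr}\bigl[(BY)^N\bigr]=\sum_{r=1}^d(-1)^{r-1}r\,e_r\,h_{N-r}.$$
By Cauchy–Binet, each $e_r$ is a linear combination of minors of $Y$, and the number of minors depends only on $d$. Also, $h_n=\mathbb E(\zeta^*Y\zeta)^n/n!$ for a circular complex Gaussian vector $\zeta$ with covariance $B$. So $h_n$ lies in the span of the coefficients of $(\zeta^*Y\zeta)^n$, viewed as a polynomial in $(\zeta,\bar\zeta)$. There are $\binom{n+d-1}{d-1}^2$ such coefficients. Hence $f_N$ lies in a fixed space of dimension $O(N^{2d-2})$.

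Since $F(C,\cdot)$ is $1/2$-homogeneous, Euler's relation gives
$$\partial_If_{n+1}=\bigl(\tfrac12-n\bigr)f_n,$$
where $\partial_I$ is the derivative in the direction $I$. The factor never vanishes. Thus $f_0+\dots+f_N$ is the image of $f_N$ under a fixed linear map, which proves the dimension bound.

Combining the pieces gives a space $\mathcal V_N$ of dimension $O(N^{2d-2})$ that approximates every admissible $F(C_G,\cdot)$ to within $d\kappa2^{-N}$. By Carathéodory's theorem, some $\dim\mathcal V_N+d+2$ or fewer of a network's clients can be reweighted to preserve the averages of $\mu$, of $\|\mu\|^2+\operatorname{Tr}\Sigma$, and of every function in $\mathcal V_N$. This changes FD-avg by at most $4d\kappa2^{-N}$. Taking $N=O(\log(1/\varepsilon))$ proves the upper bound and part 1.

**Lower bound on $M$.** We construct a matrix of Taylor coefficients with many singular values that are at least $e^{-O(N)}$, and then realize it by networks. Below, $N\ge2$, and $A_0,A_1,\dots>1$ are constants independent of $N$.

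*Step 1: a family of models.* Let $\theta$ collect the real coordinates of a skew-symmetric $d\times d$ matrix $\Omega$ and a complex number $|z|\le1$. Let $U=[u\ v]$ be the first two columns of the orthogonal matrix $(I+\Omega)(I-\Omega)^{-1}$. Put $C(\theta)=\frac14UR_z^2U^\top\preceq I$. With $S=I_2+U^\top YU$, define
$$H(\theta,Y)=F(C(\theta),I+Y)=\frac\tau2|1+z\bar w|=\frac12\sqrt{\operatorname{Tr}(R_z^2S)+2(1-|z|^2)\sqrt{\det S}}.$$
Near the origin, $H=\sum H_{\alpha\beta}\theta^\alpha Y^\beta$, where $Y$ has $D$ coordinates and $H_{00}=1$. There is an integer $\Lambda\ge2$, depending only on $d$, such that
$$|H_{\alpha\beta}|\le\Lambda^{|\alpha|+|\beta|},\qquad\Lambda^{|\alpha|+|\beta|}H_{\alpha\beta}\in\mathbb Z.\tag{7}$$

This is an instance of Eisenstein's theorem, and can be seen directly. Consider the convergent series that have integer coefficients after all variables are multiplied by some positive integer. They form a ring, which contains all rational multiples of its members with zero constant term. If $g$ is a member with $g(0)=1$, then so are $1/g$ and $\sqrt g$, because $\sqrt{1+4t}\in\mathbb Z[[t]]$. The last formula for $H$ is built from these operations.

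*Step 2: rank.* We claim that the matrix $(H_{\alpha\beta})$, with $|\alpha|\le(2d+1)N$ and $2\le|\beta|\le N$, has rank at least
$$r=\sum_{n=2}^N\binom{n+2d-3}{2d-3}=\Theta(N^{2d-2}).$$
Fix $2\le n\le N$. By (4), the coefficients of $H$ of total degree $n$ in $(\operatorname{Re}z,\operatorname{Im}z)$ span, over $\mathbb C$, the functions $\tau\bar w^mw^{n-m}$ for $0\le m\le n$. Since $\operatorname{Im}w=2u^\top Yv/\tau^2$ and $\tau=2+O(\|Y\|)$, one linear combination is
$$\tfrac\tau2(2\operatorname{Im}w)^n=(u^\top Yv)^n+O(\|Y\|^{n+1}).$$
After multiplication by $\det(I-\Omega)^{2n}$, the leading term is a polynomial of degree at most $2dn$ in $\Omega$. Its value at any $\Omega$ is therefore a combination of its Taylor coefficients of order at most $2dn$. So for every $\Omega$, the span of the series $\sum_\beta H_{\alpha\beta}Y^\beta$ with $|\alpha|\le(2d+1)n$ contains a series with lowest term $(u^\top Yv)^n$.

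By the multinomial theorem, the span of these lowest terms has the same dimension as the span of the degree-$n$ monomials in the entries of $\xi=s(uv^\top+vu^\top)$, regarded as functions of $s>0$ and $\Omega$. The pairs $(u,v)$ fill an open subset of the orthonormal pairs, which form a manifold of dimension $2d-3$. The matrix $\xi$ has eigenvalues $\pm s$ with eigenvectors $u\pm v$, so it determines $(s,u,v)$ up to finitely many choices.

These matrices $\xi$ thus form a semialgebraic set of dimension $2d-2$, on which some $2d-2$ entries are algebraically independent. This gives $\binom{n+2d-3}{2d-3}$ independent lowest terms of degree $n$. Summing over $n$ proves the claim, since rank is the same over $\mathbb R$ and $\mathbb C$.

*Step 3: singular values.* Choose a nonsingular $r\times r$ submatrix $\mathbf H$, and put $E=(2d+2)N$. By (7), $|\det\mathbf H|\ge\Lambda^{-Er}$, and every singular value is at most $r\Lambda^E$. Hence at least $r/2$ singular values are at least
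$$(r\Lambda^{3E})^{-1}\ge A_0^{-N},$$
where $A_0$ depends only on $d$.

*Step 4: discretization.* Put $J=2E$. For $J+1$ equally spaced nodes spanning $[-1,1]$, every coefficient of the $i$-th Lagrange polynomial is at most $J^J/(i!(J-i)!)$ in absolute value. These bounds sum to at most $(2e)^J$.

Take tensor products and rescale by $\delta\in(0,1)$. For each $|\beta|\le J$, we obtain a signed measure $\rho_\beta$ on a common symmetric grid $\Gamma\subset[-\delta,\delta]^D$ of $(J+1)^D$ points, such that
$$\int Y^\gamma\,d\rho_\beta=\mathbf 1\{\gamma=\beta\}\quad\text{for }|\gamma|\le J,\qquad\|\rho_\beta\|_{TV}\le(2e)^{DJ}\delta^{-|\beta|}.$$
Construct measures $\rho'_\alpha$ in the variable $\theta$ in the same way. On the rows and columns of $\mathbf H$, define
$$\tilde{\mathbf H}_{\alpha\beta}=\iint H\,d\rho'_\alpha\,d\rho_\beta.$$

Let $q$ be the total number of variables. By (7), for small $\delta$ the function $H$ is within $(q\Lambda\delta)^J$ of its Taylor polynomial of degree $J$ on the grids. That polynomial integrates to exactly $H_{\alpha\beta}$. Since $|\alpha|+|\beta|\le E$,
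$$|\tilde{\mathbf H}_{\alpha\beta}-H_{\alpha\beta}|\le(2e)^{qJ}\delta^{-E}(q\Lambda\delta)^J=\bigl((2e)^{2q}q^2\Lambda^2\delta\bigr)^E.$$
For every sufficiently small $\delta$, independently of $N$, this gives $\|\tilde{\mathbf H}-\mathbf H\|_{\rm op}\le\frac12A_0^{-N}$. There is then a subspace $\mathcal L\subset\mathbb R^r$ of dimension at least $r/2$ on which
$$\|\tilde{\mathbf H}t\|\ge\tfrac12A_0^{-N}\|t\|.\tag{8}$$

*Step 5: networks with pooled distribution $P$.* The linear map
$$\ell\mapsto\bigl(\mathbb E_P[\ell(X)],\ \mathbb E_P[X\ell(X)],\ \mathbb E_P[XX^\top\ell(X)]\bigr)$$
from bounded functions to triples of a scalar, a vector and a symmetric matrix is onto. Otherwise, a nonzero polynomial of degree at most two would vanish $P$-almost surely. Choose $\ell_Y$, linear in $Y$, with image $(0,0,Y)$.

Now fix $\delta$ small enough for Step 4, and so that $|\ell_Y|\le1$ and $\kappa^{-1}I\preceq I+Y\preceq\kappa I$ on $[-\delta,\delta]^D$. Then $P_Y=(1+\ell_Y)P$ is a probability distribution with mean zero and covariance $I+Y$.

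For $t\in\mathcal L$, put $\sigma_t=\sum_\beta t_\beta\rho_\beta$. Every column index has $|\beta|\ge2$, so $\sigma_t$ has zero mass and zero mean. Let $\pi$ be the uniform distribution on $\Gamma$. For a suitable $A_1$ and all $\|t\|\le A_1^{-N}$, the measure $\pi+\sigma_t$ is a probability measure with mean zero. Let $\nu_t$ be the network with clients $P_Y$, $Y\in\Gamma$, and these weights. By linearity of $\ell_Y$, its pooled distribution is exactly $P$.

By (3), the scores of $\nu_t$ and $\nu_{t'}$ at the model $(0,C(\theta))$ differ by $-2\int H(\theta,Y)\,d\sigma_{t-t'}(Y)$. Integrating against $\rho'_\alpha$ gives
$$2\bigl|(\tilde{\mathbf H}(t-t'))_\alpha\bigr|\le\|\rho'_\alpha\|_{TV}\operatorname{dist}(\nu_t,\nu_{t'}).$$
Together with (8), this yields $\operatorname{dist}(\nu_t,\nu_{t'})\ge A_2^{-N}\|t-t'\|$.

By comparison of volumes, the ball of radius $A_1^{-N}$ in $\mathcal L$ contains at least $2^{Nr/2}$ points at pairwise distance at least $(2A_1)^{-N}$. Therefore
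$$\log_2M(A_3^{-N})\ge Nr/2=\Theta(N^{2d-1}).$$
Taking $N=\lfloor\log(1/\varepsilon)/\log A_3\rfloor$ proves the lower bound on $M$ for splits of $P$. The remaining two bounds follow from (6). ∎
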